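\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lt}{\Lambda_{\mathrm{tot}}}

\begin{document}
\title{Keyless Secure Hierarchical Over-the-Air Aggregation:\\ An Inverse-Square Antenna Law under Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure aggregation is studied for hierarchical over-the-air federated learning, in which each intermediate server (IS) has $K$ antennas and perfect channel knowledge, and serves $M$ users over i.i.d.\ Rayleigh fast fading. The IS must recover the sum of the updates and nothing else, although it can separate the users spatially. The users do not know the fading, share no keys, receive no feedback during an aggregation, and do not collude with the IS. With secrecy measured by maximal leakage, we show that for $K\ge 2M\ge4$ and a common average signal-to-noise ratio (SNR) $\rho$ per antenna, the secure aggregation capacity is $\Theta(\min\{K^{-2},\rho/K\})$, with constants independent of $M$, $K$ and $\rho$. The order $K^{-2}$ holds for arbitrary path losses if every SNR is at least $1/K$. In that regime, for long updates and non-interfering clusters, dividing a fixed number of antennas among $C$ ISs shortens secure aggregation by a factor $\Omega(C^2)$ relative to a single server, even one that is allowed to learn the cluster sums. Under the weaker mutual-information criterion, we only place the high-SNR capacity between the orders $K^{-2}$ and $K^{-1}$.
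\end{abstract}

\section{Introduction}
Phones and sensors hold data that their owners are unwilling to upload. \textit{Federated learning} (FL) lets such mobile users (MUs) train a common model by sending only model updates to a parameter server (PS) \cite{mcmahan}. However, an individual update can reveal the samples behind it \cite{zhu}. The usual remedy is \textit{secure aggregation}, in which the server learns only the sum of the updates \cite{bonawitz}.

Over-the-air (OTA) aggregation \cite{amiri} seems to offer this protection at no cost, since the channel adds the signals. When the MUs have no channel state information (CSI), fading is averaged out by a large receive array \cite{blind}. Hierarchical OTA FL (HOTAFL) places such arrays at intermediate servers (ISs) close to the MUs, so that distant MUs suffer less path loss \cite{hotafl,whfl}. In the experiments of \cite{hotafl}, an IS with perfect CSI uses $K=100$ antennas to serve $M=5$ MUs. Such an IS can obtain a noisy copy of every update by zero forcing. The architecture therefore raises two questions. At what cost can an IS be made to learn only the sum? And what does the hierarchy gain once this is required?

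Information-theoretic secure aggregation over separate links relies on correlated keys \cite{zhao} or on communication among the users \cite{sun}. Without keys, superposition can hide the summands from a single-antenna receiver \cite{he,vatedka}. The work closest to ours is that of Hayashi \cite{hayashi}, who defined the secure modulo-sum capacity of a multiple-access channel and determined it for symmetric channels. His general lower bound requires, among other conditions, that the output carry more information about the sum of the inputs than about any one of them. For analog OTA FL, it is shown in \cite{liu} that multiple antennas increase the differential privacy loss. We know of no published result that determines the order of the secure rate when the antennas outnumber the MUs.

In this paper, we determine this order for the HOTAFL uplink with $K\ge2M$, for one-way codes and non-colluding MUs, under the maximal leakage criterion \cite{issa}. If every SNR is at least $1/K$, then $\Theta(K^2)$ channel uses per nat of a long update are necessary and sufficient, whatever the number of MUs. At a common SNR $\rho<1/K$, the cost is $\Theta(K/\rho)$. Thus, under a secrecy constraint, more antennas cannot compensate for path loss, while proximity can.

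Our code uses the inter-user interference that HOTAFL tries to suppress. This interference allows random codebooks to be detectable when all the MUs use them, yet invisible when one MU does not. The converse shows that any code that delivers the sum to $K$ antennas delivers every summand to $K+1$ antennas, and that the extra antenna can be imitated at a small cost in relative entropy. We borrow soft covering from resolvability theory \cite{han,steinberg}, and the reduction of summation to anonymous messages and hashing from \cite{ikos}. Signaling a bit by replacing structure with noise is in the spirit of the additive encoding of OR in \cite{hikr}.

Section II gives the model, and Section III describes the code. Section IV contains the bounds. Section V compares hierarchical and conventional FL, and Section VI concludes.

\section{System Model}
There are $C$ clusters, each with $M\ge2$ single-antenna MUs and a $K$-antenna IS. As in \cite{hotafl}, the clusters do not interfere, and the links from the ISs to the PS are error-free. We consider one local iteration of one cluster until Section V. Logarithms are natural, $[M]=\{1,\dots,M\}$, $h(\cdot)$ is the binary entropy, and $\TV$ is the total variation distance.

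MU $m$ quantizes the $2N$ entries of its model difference and regards the result as an element $w_m$ of $\mathbb{Z}_q^{2N}$, where $q$ is so large that no sum over MUs wraps around. More generally, we let $w_m$ lie in any finite abelian group $\G$ with $|\G|\ge2$, and write
\[
b=\ln|\G|,\qquad w=(w_1,\dots,w_M),\qquad w_\Sigma=w_1+\dots+w_M .
\]

Let $P$ be the average transmit power, $\beta_m$ the large-scale gain of MU $m$, and $\sigma_h^2$, $\sigma_z^2$ the fading and noise variances. These quantities and $K$ are known to all. After absorbing them into the inputs, the channel is
\begin{equation}\label{eq:ch}
y_t=H_tx_t+z_t,\qquad t\in[L],
\end{equation}
where all entries of $H_t\in\mathbb{C}^{K\times M}$ and $z_t\in\mathbb{C}^K$ are independent $\CN(0,1)$. The IS observes $Y=(H_t,y_t)_{t\in[L]}$. The SNR of MU $m$ is $\rho_m=P\beta_m\sigma_h^2/\sigma_z^2>0$. We denote the smallest SNR by $\rho_{\min}$ and the mean SNR by $\bar\rho$.

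A \textit{code} of length $L$ consists of public encoders and a decoder. MU $m$ generates $(x_{m,t})_{t\in[L]}$ from $w_m$ and its own private randomness alone, subject to $\E\sum_t|x_{m,t}|^2\le L\rho_m$ for every $w_m$. The \textit{error} is the largest probability, over $w$, that the decoder does not output $w_\Sigma$. The IS is curious and computationally unbounded, but it has no access to the randomness of any MU. The \textit{leakage} is the conditional maximal leakage \cite{issa}
\begin{equation}\label{eq:leak}
\Lambda=\max_{\sigma\in\G}\ \ln\int\max_{w:\,w_\Sigma=\sigma}p(Y|w)\,dY .
\end{equation}
For any prior on $w$, an observer who knows $w_\Sigma$ and then sees $Y$ improves its chance of guessing any function of $w$ by a factor of at most $e^\Lambda$. Moreover, $I(w;Y|w_\Sigma)\le\Lambda$, and inputs with equal sums give output laws within total variation $e^\Lambda-1$. We also use
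\begin{equation}\label{eq:tot}
\Lt=\ln\int\max_w p(Y|w)\,dY\le b+\Lambda .
\end{equation}
For uniform $w$, the best probability of guessing all the inputs from $Y$ is $e^{\Lt-Mb}$.

Let $L^*(\G,\epsilon)$ be the least length of a code whose error and leakage are both at most $\epsilon$. The \textit{secure aggregation capacity} is
\[
\mathsf C=\lim_{\epsilon\to0}\ \limsup_{|\G|\to\infty}\ \frac{b}{L^*(\G,\epsilon)} .
\]

\section{Secure Hierarchical Over-the-Air FL}
\subsection{Ideal Communication}
Suppose first that two MUs have an ideal \textit{adder}, which takes one bit from each and shows the IS only their integer sum. A \textit{link} adds two elements of $\G$ using $k$ adders. Fix a prime $q_0$ and public elements $g_1,\dots,g_k$ of $\A=\G\times\mathbb{Z}_{q_0}$. For $v\in\mathbb{Z}^k$, let $\phi(v)=\sum_iv_ig_i$. An MU with input $a\in\G$ feeds the adders with a uniformly random $v\in\{0,1\}^k$ satisfying $\phi(v)=(a,0)$. Its partner does the same with $a'$ and $v'$. The IS obtains $u=v+v'$, and $\phi(u)=(a+a',0)$.

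Wherever $u_i=1$, the IS does not know which MU sent the one, and this uncertainty hides $a$. The second component of $\phi$ is a parity check, which allows imperfect adders. An \textit{$\eta$-adder} is a block code in which two MUs hold one bit each and the other MUs send signals independent of all data, such that:
\begin{itemize}
\item for every pair of bits, the IS recovers their integer sum with error probability at most $\eta$;
\item the output laws for $(1,0)$ and $(0,1)$ are within total variation $\eta$.
\end{itemize}

\subsection{OTA Communication}
We build adders from \textit{gates}. In a gate of length $L_0$, every MU has a public codebook in $\mathbb{C}^{L_0}$ with mean codeword energy at most $2L_0/K$. An MU that is \textit{on} sends a uniformly random codeword. An MU that is \textit{off} sends fresh i.i.d.\ $\CN(0,1/K)$ symbols. Let $\mathsf Q_A$ be the output law when $A$ is the set of MUs that are on. The codebooks form an \textit{$\eta$-gate} for the pair $\{m,m'\}$ if:
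\begin{itemize}
\item $\TV(\mathsf Q_A,\mathsf Q_\emptyset)\le\eta$ for $A=[M]\setminus\{m\}$, $[M]\setminus\{m'\}$ and $[M]\setminus\{m,m'\}$;
\item some test accepts with probability at least $1-\eta$ under $\mathsf Q_{[M]}$, and at most $\eta$ under $\mathsf Q_\emptyset$.
\end{itemize}
So the IS can tell that one of the two MUs is off, but not which one.

An adder consists of $\ell$ gates, and the MUs outside the pair are on in all of them. A member of the pair with bit $0$ is also on in all of them. A member with bit $1$ is off in one uniformly chosen gate. The IS counts the gates in which the test rejects. Each test errs with probability at most $2\eta$, and the two MUs choose the same gate with probability at most $1/\ell$. Hence the count is wrong with probability at most $2\eta\ell+1/\ell$. Coupling the chosen positions shows that the output laws for $(1,0)$ and $(0,1)$ are within $2\eta$. Therefore
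\begin{equation}\label{eq:adder}
\ell=2\cdot10^4\text{ gates with }\eta=1/(2\ell^2)\text{ form a }10^{-4}\text{-adder}.
\end{equation}

\subsubsection{Local Aggregation}
Each MU $m$ with $1<m<M$ writes $w_m=w_m^-+w_m^+$, where $w_m^-$ is uniform on $\G$. We set $w_1^+=w_1$ and $w_M^-=w_M$. For $m\in[M-1]$, MUs $m$ and $m+1$ run a link that delivers
\begin{equation}\label{eq:chain}
\sigma_m=w_m^++w_{m+1}^- .
\end{equation}
The links occupy disjoint channel uses, and every gate uses fresh randomness. The IS outputs $\sum_m\sigma_m=w_\Sigma$.

\subsubsection{Global Aggregation}
The ISs update their models with the decoded sums, and report to the PS after $I$ local iterations, as in \cite{hotafl}. Suppose that each local aggregation has error at most $\epsilon$. Then, with probability at least $1-CIT\epsilon$, the first $T$ global iterations coincide with error-free hierarchical FL on the quantized updates. On this event, neither path loss nor noise affects the trained model.

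\section{Bandwidth Analysis}
\begin{theorem}\label{th:ach}
There is an absolute constant $c$ such that, for $2\le M\le K$, every $\G$ and $0<\epsilon\le1/2$,
\begin{equation}
L^*(\G,\epsilon)\le c\Big(b+\ln\frac M\epsilon\Big)\max\Big\{K^2,\frac K{\rho_{\min}}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first lemma shows that the MUs outside a pair shorten its gate by a factor of order $M$. This pays for running $M-1$ links one after another.
\begin{lemma}\label{le:gate}
For every $\eta>0$ there is a constant $c_\eta$ such that, for $2\le M\le K$, every pair has an $\eta$-gate of length at most $c_\eta K^2/M$.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}
\begin{lemma}\label{le:link}
For $0<\delta\le1/2$, there is a link made of $O(b+\ln(1/\delta))$ independent $10^{-4}$-adders, with error at most $\delta$, whose output densities satisfy
\[
p(Y|a,a')\le\mu(Y|a+a'),\qquad \int\mu(Y|\sigma)\,dY\le e^\delta\quad\text{for all }\sigma\in\G,
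\]
for some function $\mu$. The implied constant is absolute.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}
Use these links in \eqref{eq:chain} with $\delta=\epsilon/M$. The error is at most $\epsilon$ by the union bound. For $m\le M-2$, the partial sums $\sigma_1+\dots+\sigma_m=w_1+\dots+w_m+w_{m+1}^-$ are independent and uniform. Hence the law of $(\sigma_1,\dots,\sigma_{M-1})$ depends only on $w_\Sigma$. Given the shares, the link outputs $Y_1,\dots,Y_{M-1}$ are independent, so
\[
p(Y|w)\le\E\prod_{m=1}^{M-1}\mu_m(Y_m|\sigma_m),
\]
where $\mu_m$ is the function of Lemma \ref{le:link} for link $m$. The right side depends on $w$ only through $w_\Sigma$, and its integral is at most $e^{(M-1)\delta}$. Thus $\Lambda\le\epsilon$.

By \eqref{eq:adder} and the two lemmas, the length is $L_1=O(K^2(b+\ln(M/\epsilon)))$. For every input, each MU spends an expected energy of at most $2L_1/K$. Padding with silence to length $\lceil L_1\max\{1,2/(K\rho_{\min})\}\rceil$ meets the power constraints.
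\end{IEEEproof}

The next theorem shows that every reliable code much shorter than this exposes most of the content of all the updates.

\begin{theorem}\label{th:con}
Let $K\ge2M\ge4$ and $\chi=\min\{16/K^2,\ \bar\rho/K\}$. Every code of length $L$ with error at most $\epsilon\le1/4$ satisfies
\begin{equation}\label{eq:con}
\Lt\ge M\big[(1-2\epsilon)b-h(2\epsilon)-\chi L\big].
\end{equation}
In particular, $\Lt\ge M(5b/6-\chi L)$ if $\epsilon\le0.01$.
\end{theorem}
\begin{IEEEproof}
Let $Y^+$ be the output of \eqref{eq:ch} when the same encoders are used with $K+1$ receive antennas.
\begin{lemma}\label{le:plus}
For any $K$ and $M$, if a code has error at most $\epsilon$ with $K$ antennas, then each $w_m$ can be estimated from $Y^+$ with error probability at most $2\epsilon$.
\end{lemma}
\begin{IEEEproof}
The first $K$ antennas give $w_\Sigma$ with error at most $\epsilon$. Now fix $m$, and let $h_{j,t}\in\mathbb{C}^{K+1}$ be the channel of MU $j$. Choose, as a function of $h_{m,t}$, a $(K+1)\times K$ matrix $U_t$ with orthonormal columns orthogonal to $h_{m,t}$. Then
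\[
U_t^*y_t=\sum_{j\ne m}(U_t^*h_{j,t})x_{j,t}+U_t^*z_t .
\]
The vectors $U_t^*h_{j,t}$ and $U_t^*z_t$ are i.i.d.\ $\CN(0,I_K)$ and independent of the transmitted signals. The receiver runs the encoder of MU $m$ on input $0$, passes the result through freshly drawn fading, and adds it. This produces exactly the $K$-antenna output for the input in which $w_m$ is replaced by $0$. Decoding gives $w_\Sigma-w_m$ with error at most $\epsilon$, and subtraction gives $w_m$.
\end{IEEEproof}
\begin{lemma}\label{le:sim}
Let $K\ge2M\ge4$, and let $\mathsf P_w^+$ be the law of $Y^+$ given $w$. There is a randomized map, independent of $w$, that turns $Y$ into a variable whose law $\mathsf P_w$ satisfies $D(\mathsf P_w^+\|\mathsf P_w)\le LM\chi$ for every $w$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}
Let $w$ be uniform. By the independence of the inputs, Lemma \ref{le:plus} and Fano's inequality,
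\begin{equation}\label{eq:fano}
I(w;Y^+)\ge\sum_mI(w_m;Y^+)\ge M\big[(1-2\epsilon)b-h(2\epsilon)\big].
\end{equation}
Apply the map of Lemma \ref{le:sim} to the probability density $e^{-\Lt}\max_wp(Y|w)$, and call the resulting law $\mathsf V$. Then $\mathsf P_w\le e^{\Lt}\mathsf V$ for every $w$. Therefore
\[
I(w;Y^+)\le\max_wD(\mathsf P_w^+\|\mathsf V)\le\max_wD(\mathsf P_w^+\|\mathsf P_w)+\Lt\le LM\chi+\Lt ,
\]
which proves \eqref{eq:con}. Finally, $h(0.02)<0.142\ln2\le0.142\,b$, so the right side of \eqref{eq:fano} is at least $5Mb/6$ when $\epsilon\le0.01$.
\end{IEEEproof}

\begin{corollary}\label{co:cap}
For $K\ge2M\ge4$ and $\epsilon\le0.01$, we have $L^*(\G,\epsilon)\ge\frac b{96}\max\{K^2,K/\bar\rho\}$. Consequently,
\begin{equation}\label{eq:cap}
\frac1c\min\Big\{\frac1{K^2},\frac{\rho_{\min}}K\Big\}\le\mathsf C\le96\min\Big\{\frac1{K^2},\frac{\bar\rho}K\Big\}.
\end{equation}
The two sides have the same order if $\rho_{\min}\ge1/K$, or if $\bar\rho/\rho_{\min}$ is bounded.
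\end{corollary}
\begin{IEEEproof}
If $\Lambda\le Mb/6$, which holds when $\Lambda\le0.01$, then \eqref{eq:tot} gives $\Lt\le2Mb/3$. Theorem \ref{th:con} then gives $\chi L\ge b/6$. The left side of \eqref{eq:cap} follows from Theorem \ref{th:ach}.
\end{IEEEproof}

The lower bound on $L$ thus holds even if a leakage of $Mb/6$ nats is allowed. The code of Theorem \ref{th:ach} is also secure in total variation and in mutual information. For these weaker criteria, we have the following converses.

\begin{theorem}\label{th:weak}
Let $K\ge2M\ge4$, and consider a code with error at most $0.01$, at any SNRs.
\begin{enumerate}
\item If inputs with equal sums give output laws within total variation $1/4$, then $L\ge K^2/(160M)$, even for $|\G|=2$.
\item If $I(w;Y|w_\Sigma)\le Mb/6$ for uniform $w$, then $L\ge bK/12$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $w$ be uniform, so that $w_1$ is independent of $w_\Sigma$. Generating $Y$ from a fresh uniform input with the same sum changes the law of $(w,Y)$ by at most $1/4$, and makes $Y$ independent of $w_1$. So every estimator of $w_1$ succeeds with probability at most $3/4$ under $\mathsf P_w$, on average over $w$. The estimator of Lemma \ref{le:plus} succeeds with probability at least $0.98$ under $\mathsf P_w^+$. Pinsker's inequality and Lemma \ref{le:sim} give $16LM/K^2\ge2(0.23)^2>0.1$.

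2) Here $I(w;Y)\le2Mb/3$, while $I(w;Y^+)\ge5Mb/6$ by \eqref{eq:fano}. Write the output of the extra antenna as $y_t^+=g_tx_t+z_t^+$, and let $H_t^\dagger$ be the pseudoinverse of $H_t$. Then $y_t^+-g_tH_t^\dagger y_t=z_t^+-g_tH_t^\dagger z_t$, which is Gaussian given the fading. Bounding the conditional differential entropy of $y_t^+$ by that of this difference,
\[
\frac{Mb}6\le I(w;Y^+|Y)\le L\,\E\ln\big(1+\|g_tH_t^\dagger\|^2\big)\le L\,\E\tr(H_t^*H_t)^{-1}=\frac{LM}{K-M}\le\frac{2LM}K ,
\]
where the equality is the mean of the inverse Wishart matrix \cite{tulino}.
\end{IEEEproof}

\noindent\textbf{Remark.} For fixed $M$ and $\rho_{\min}\ge1/K$, a single bit therefore costs $\Theta(K^2)$ channel uses under total variation secrecy as well, at a fixed small error and distance. For long updates under mutual-information secrecy, Theorems \ref{th:ach} and \ref{th:weak} leave the capacity between the orders $K^{-2}$ and $K^{-1}$. We do not close this gap.

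\noindent\textbf{Remark.} Our code is designed for the true number of antennas. Lemma \ref{le:plus} shows that this is unavoidable in the present model: no reliable code is secure against a server with one more antenna than it needs for decoding.

\section{Comparison with Conventional FL}
We compare two ways of serving $MC$ MUs with $CK$ antennas. In the hierarchical system, $C$ ISs with $K$ antennas each operate simultaneously, and $\rho_{\min}$ is the smallest SNR of any MU at its IS. In the conventional system, all $CK$ antennas are at the PS, where the mean SNR is $\bar\rho_{\rm PS}$.

In both systems, the PS must recover the global sum with error at most $0.01$. In both, the servers may learn the $C$ cluster sums, but their joint observation may leak at most $0.01$ beyond them. That is, in \eqref{eq:leak} the inner maximum runs over inputs with given cluster sums. Let $L_{\rm H}$ and $L_{\rm F}$ be the least numbers of wireless channel uses in the hierarchical and conventional systems.

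\begin{corollary}
Let $K\ge2M\ge4$ and $b\ge\ln(100MC)$, and suppose that the clusters of the hierarchical system do not interfere. Then
\[
\frac{L_{\rm F}}{L_{\rm H}}\ge\frac1{192c}\cdot
\begin{cases}
C^2, & \rho_{\min}\ge1/K,\\
C\rho_{\min}/\bar\rho_{\rm PS}, & \rho_{\min}<1/K.
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{th:ach} in each cluster with $\epsilon=0.01/C$. Errors and leakages add at most, so $L_{\rm H}\le2cb\max\{K^2,K/\rho_{\min}\}$. In the conventional system, $\Lt\le Cb+0.01\le2MCb/3$. Theorem \ref{th:con}, with $MC$ MUs and $CK$ antennas, gives $L_{\rm F}\ge\frac b{96}\max\{C^2K^2,CK/\bar\rho_{\rm PS}\}$.
\end{IEEEproof}

For example, suppose that every MU is at distance $d$ from the PS and $\alpha d$ from its IS, with path loss exponent $p$. Then the gain is $\Omega(C\alpha^{-p})$ at low SNR. At high SNR it is $\Omega(C^2)$, even for $\alpha=1$. These gains hold against every code for the conventional system.

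\section{Conclusions}
We have determined the order of the keyless, one-way secure aggregation capacity of the HOTAFL uplink under maximal leakage, for $K\ge2M$, non-colluding MUs, and SNRs that are either comparable or at least $1/K$. The order does not depend on the cluster size, and at high SNR it is $K^{-2}$. This favors many small arrays over one large array. The results are information-theoretic: our constants are large, and the decoders use exhaustive search. The order of the capacity under mutual-information secrecy, under collusion, and for widely spread low SNRs is not settled here.

\appendices
\section{Proof of Lemma \ref{le:gate}}
By symmetry, the choice of the pair is immaterial. Consider the reference experiment in which all MUs send i.i.d.\ $\CN(0,1/K)$ symbols for $L_0$ channel uses, so that $Y\sim\mathsf Q_\emptyset$. For $U\subseteq[M]$, let $H_U$ and $x_U$ be the corresponding columns and inputs. Suppressing the time index, define
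\[
A_U=I_K+H_UH_U^*/K,\qquad y_U=H_Ux_U+z,\qquad e_U=\sum_{t=1}^{L_0}\big(\ln\det A_U+y_U^*A_U^{-1}y_U\big).
\]
The information density of a set $S$ of MUs is
\[
i_S=\ln\frac{p(Y|x_S)}{p(Y)}=e_{[M]}-e_{S^c}.
\]
Let $f(j)=\E\ln\det A_U$ for $|U|=j$. Then $\E i_S=L_0I_{|S|}$, where $I_s=f(M)-f(M-s)$.

The next lemma quantifies the interference between two MUs, and the one after it controls the fluctuations.

\begin{lemma}\label{le:curv}
For $1\le j\le M-1$, we have $2f(j)-f(j-1)-f(j+1)\ge\kappa\triangleq1/(36K)$.
\end{lemma}
\begin{IEEEproof}
Let $|U|=j-1$ and $A=A_U$, and let $h_1,h_2$ be two further columns of $H$. By the matrix determinant lemma, the left side equals
\[
-\E\ln\left(1-\frac{|h_1^*A^{-1}h_2|^2/K^2}{(1+h_1^*A^{-1}h_1/K)(1+h_2^*A^{-1}h_2/K)}\right).
\]
Use $-\ln(1-x)\ge x$, $A^{-1}\preceq I_K$, and the independence of the norm and direction of a Gaussian vector. With $X=\|h_1\|^2/K$, this gives the lower bound
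\[
\Big(\E\frac X{1+X}\Big)^2\,\frac{\E\tr A^{-2}}{K^2}.
\]
By the Cauchy--Schwarz inequality, $\E[X/(1+X)]\ge(\E X)^2/\E[X(1+X)]\ge1/3$. A uniformly chosen eigenvalue of $A$ has mean $1+(j-1)/K\le2$, so Jensen's inequality gives $\E\tr A^{-2}\ge K/4$.
\end{IEEEproof}

\begin{lemma}\label{le:conc}
Let $U\subset U'$ and $r=|U'\setminus U|\ge1$. For $0\le x\le5L_0r/2$, each of the two tails of $e_{U'}-e_U$ at distance $x$ from its mean has probability at most $\exp(-x^2/(20L_0r))$.
\end{lemma}
\begin{IEEEproof}
Consider one channel use, and condition on $H$. Put $\tilde z=A_U^{-1/2}y_U\sim\CN(0,I_K)$ and $G=A_U^{-1/2}H_{U'\setminus U}$, which has rank $r$ almost surely. Then $\tilde y=A_U^{-1/2}y_{U'}=Gx_{U'\setminus U}+\tilde z$. The difference of the two quadratic forms is
\[
\tilde y^*(I_K+GG^*/K)^{-1}\tilde y-\|\tilde z\|^2 .
\]
The components orthogonal to the range of $G$ cancel. What remains is a difference of two, possibly dependent, $\mathrm{Gamma}(r)$ variables. It has mean zero, and by the Cauchy--Schwarz inequality its moment generating function is at most $(1-4\lambda^2)^{-r/2}\le e^{4r\lambda^2}$ for $|\lambda|\le1/4$.

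The gradient of $\ln\det A_U$ with respect to $H$ has Euclidean norm $2\|A_U^{-1}H_U\|_F/K$. The singular values of $A_U^{-1}H_U$ have the form $s/(1+s^2/K)\le\sqrt K/2$, so this norm is at most $\sqrt{|U|/K}\le1$. Hence $\ln\det A_{U'}-\ln\det A_U$ is a $2$-Lipschitz function of real Gaussian variables of variance $1/2$. By Gaussian concentration \cite[Thm.~5.5]{blm}, its centered moment generating function is at most $e^{\lambda^2}$.

Altogether, the centered moment generating function of $e_{U'}-e_U$ is at most $e^{5L_0r\lambda^2}$ for $|\lambda|\le1/4$. Apply the Chernoff bound with $|\lambda|=x/(10L_0r)$.
\end{IEEEproof}

\textit{Codebook size.} Define
\[
\omega=L_0\kappa/16,\qquad\nu=\omega^2M/L_0=L_0\kappa^2M/256,\qquad\gamma=\omega M/2 .
\]
Since $M\le K$, we have $\omega\ge\nu$ and $L_0\ge\nu M$. We assume $\nu\ge1$.

By Lemma \ref{le:curv}, consecutive increments $I_s-I_{s-1}$ increase by at least $\kappa$. Thus $\bar I_s=I_s/s$ satisfies
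\[
\bar I_{s+1}-\bar I_s=\frac{(I_{s+1}-I_s)-\bar I_s}{s+1}\ge\frac\kappa2,\qquad1\le s\le M-1 .
\]
Let every codebook have $B=\lceil\exp(L_0(\bar I_{M-1}+\kappa/4))\rceil$ words. Rounding increases $\ln B$ by at most $\ln2\le2\omega$. Therefore
\begin{align}
L_0I_M-M\ln B&\ge2\omega M,\label{eq:m1}\\
s\ln B-L_0I_s&\ge4\omega s\,(2(M-s)-1)\ge4\omega s(M-s),\qquad1\le s\le M-1.\label{eq:m2}
\end{align}

\textit{A typical event.} Let $Z_S=i_S-L_0I_{|S|}$. Consider the event on which all of the following hold:
\begin{itemize}
\item $|Z_{[M]}|\le\omega M/2$;
\item $Z_S\le\omega M|S|$ whenever $1\le|S|\le M/2$;
\item $Z_S-Z_{[M]}\le\omega M(M-|S|)$ whenever $M/2<|S|<M$.
\end{itemize}
Lemma \ref{le:conc} applies with $r=M$, $r=|S|$ and $r=M-|S|$, respectively. In the last case, we use $i_{[M]}-i_S=e_{S^c}-e_\emptyset$. The deviations are in the allowed range because $\omega M\le L_0$. So the event fails with probability at most
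\[
\pi_\nu=2e^{-\nu/80}+2^Me^{-\nu M/20}.
\]
On the event, $Z_S\le3\omega s(M-s)$ for every $S$ of size $s\in[M-1]$. Since $s(M-s)\ge M/2$, inequalities \eqref{eq:m1} and \eqref{eq:m2} give
\begin{equation}\label{eq:typ}
i_{[M]}>M\ln B+\gamma,\qquad i_S\le|S|\ln B-\gamma\quad\text{for all }\emptyset\ne S\subsetneq[M].
\end{equation}

\textit{Covering.} Draw all codewords independently with i.i.d.\ $\CN(0,1/K)$ entries. Fix a nonempty $A\subsetneq[M]$. Let $\xi(x_A,Y)$ equal $e^{i_A}$ if $i_S\le|S|\ln B-\gamma$ for all nonempty $S\subseteq A$, and $0$ otherwise. Let $\Xi(Y)$ be the average of $\xi$ over the $B^{|A|}$ tuples of codewords. Then $d\mathsf Q_A/d\mathsf Q_\emptyset$ has mean one over the codebooks. It is the sum of $\Xi$ and a nonnegative remainder whose expected $\mathsf Q_\emptyset$-integral is at most $\pi_\nu$.

Fix $Y$. Two index tuples that agree nowhere give independent terms. If they agree exactly on $S\ne\emptyset$, then the covariance of their terms is at most
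\[
\E\big[(\E[\xi\,|\,x_S])^2\big]\le\E\big[e^{2i_S}\mathbf 1\{i_S\le|S|\ln B-\gamma\}\big]\le B^{|S|}e^{-\gamma},
\]
because $\E e^{i_S}=1$ for fixed $Y$. Such pairs form a fraction of at most $B^{-|S|}$ of all pairs. Hence $\operatorname{Var}\Xi(Y)\le2^Me^{-\gamma}$, and
\begin{equation}\label{eq:cover}
\E\,\TV(\mathsf Q_A,\mathsf Q_\emptyset)\le\pi_\nu+\tfrac12\big(2^Me^{-\gamma}\big)^{1/2}.
\end{equation}
This is trivially true for $A=\emptyset$ as well.

\textit{Test and energy.} The test accepts if some tuple of codewords has $i_{[M]}>M\ln B+\gamma$. By \eqref{eq:typ}, its expected rejection probability under $\mathsf Q_{[M]}$ is at most $\pi_\nu$. Under $\mathsf Q_\emptyset$, the output is independent of the codebooks. Markov's inequality and the union bound then bound the expected acceptance probability by $e^{-\gamma}$. By Chebyshev's inequality, the probability that some codebook has mean energy above $2L_0/K$ is at most $M/L_0\le1/\nu$.

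Since $\gamma\ge\nu M/2$, all these bounds tend to zero as $\nu\to\infty$, uniformly over $2\le M\le K$. We need \eqref{eq:cover} for only three sets $A$. By Markov's inequality, some choice of codebooks is an $\eta$-gate once $\nu$ exceeds a constant that depends only on $\eta$. This requires $L_0=256\nu/(\kappa^2M)=O(K^2/M)$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{le:link}}
Let $\eta_0=10^{-4}$ and $k\ge100$. Take a prime $q_0\in[e^{0.04k},2e^{0.04k}]$, and draw $g_1,\dots,g_k$ independently and uniformly from $\A$. Let $\phi_2$ be the $\mathbb{Z}_{q_0}$ component of $\phi$.

\textit{Reliability.} The number of nonzero $e\in\{-2,\dots,2\}^k$ with at most $0.004k$ nonzero entries is at most $e^{kh(0.004)}4^{0.004k}\le e^{0.032k}$. For each of them, $\phi_2(e)$ is uniform. So with probability greater than $1/2$, none has $\phi_2(e)=0$. In that case, the IS can recover $u=v+v'$ from the check $\phi_2(u)=0$ whenever at most $0.002k$ adders err. Given $(v,v')$, the adders err independently, each with probability at most $\eta_0$. By the Chernoff bound, the link fails with probability at most $e^{-0.003k}$.

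\textit{Secrecy.} The adder's output laws for $(1,0)$ and $(0,1)$ have a common component of weight $1-\eta_0$. Hence the link output can be generated from
\[
\Omega=(u,J,v_J),
\]
where $J\subseteq[k]$ contains each index with probability $\eta_0$, independently of everything else. It suffices to bound the law of $\Omega$, because a dominating function can be passed through this generation step.

Consider the reference experiment in which $v$ and $v'$ are independent and uniform on $\{0,1\}^k$. Given $\Omega$, the vector $v$ is uniform on a subcube whose dimension $n_\Omega$ is binomial with parameters $k$ and $(1-\eta_0)/2$. Define
\[
\zeta(\Omega)=\sum_{\alpha\in\A}\Big|\Pr(\phi(v)=\alpha\,|\,\Omega)-\frac1{|\A|}\Big|,\qquad\bar\zeta=\E_\Omega\,\zeta(\Omega).
\]
Two distinct binary vectors collide under $\phi$ with probability $1/|\A|$. The leftover hash lemma \cite{ill} and Jensen's inequality therefore give
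\[
\E_\phi\,\bar\zeta\le\big(|\A|\,\E2^{-n_\Omega}\big)^{1/2}=|\A|^{1/2}\Big(\frac{3+\eta_0}4\Big)^{k/2}\le|\A|^{1/2}e^{-0.14k}.
\]
Fix a $\phi$ that has the reliability property and for which $\bar\zeta$ is at most twice this bound. Then
\[
\theta\triangleq|\A|^2\bar\zeta\le12\,e^{2.5b-0.04k}.
\]
Choose $k=O(b+\ln(1/\delta))$ so that $\theta\le\delta/6$ and $e^{-0.003k}\le\delta$.

Let $\pi(\alpha)=\Pr(\phi(v)=\alpha)$. Then $|\pi(\alpha)-1/|\A||\le\bar\zeta$, so $\pi(\alpha)\ge(1-\theta)/|\A|>0$, and the encoders are well defined. The actual link is the reference experiment conditioned on $\phi(v)=\alpha=(a,0)$ and $\phi(v')=\alpha'=(a',0)$. Consequently,
\begin{align*}
\Pr(\Omega\,|\,a,a')&=\frac{\Pr(\Omega)\,\mathbf 1\{\phi(u)=\alpha+\alpha'\}\,\Pr(\phi(v)=\alpha\,|\,\Omega)}{\pi(\alpha)\pi(\alpha')}\\
&\le\frac{|\A|^2}{(1-\theta)^2}\Pr(\Omega)\,\mathbf 1\{\phi(u)=\alpha+\alpha'\}\Big(\frac1{|\A|}+\zeta(\Omega)\Big).
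\end{align*}
The last expression depends on $(a,a')$ only through $a+a'$. In the reference experiment, $\Pr(\phi(u)=\alpha+\alpha')\le\max\pi\le1/|\A|+\bar\zeta$. Hence the sum of this expression over $\Omega$ is at most
\[
\frac{1+|\A|\bar\zeta+|\A|^2\bar\zeta}{(1-\theta)^2}\le\frac{1+2\theta}{(1-\theta)^2}\le e^{6\theta}\le e^\delta .
\]
\hfill$\blacksquare$

\section{Proof of Lemma \ref{le:sim}}
Consider one channel use, and write $H=\Phi R$, where $\Phi$ has orthonormal columns and $R$ is $M\times M$ and upper triangular with positive diagonal. By the Bartlett decomposition \cite{tulino}, $\Phi$ is uniformly distributed and independent of $R$. The entries of $R$ are independent, with $R_{ii}^2\sim\mathrm{Gamma}(K-i+1)$ and $R_{ij}\sim\CN(0,1)$ for $i<j$. We have $\tilde y=\Phi^*y=Rx+\tilde z$, where $\tilde z\sim\CN(0,I_M)$ is independent of $(R,x)$.

The pair $(R,\tilde y)$ is sufficient: $(H,y)$ can be regenerated from it by drawing a fresh $\Phi$ and fresh noise orthogonal to the range of $\Phi$. The same is true with $K+1$ antennas. It is therefore enough to imitate the $(K+1)$-antenna pair.

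Draw independent unit exponential variables $E_i$, and set $R'=R+\Delta$, where $\Delta$ is diagonal with
\[
\Delta_i=\sqrt{R_{ii}^2+E_i}-R_{ii}\le\frac{E_i}{2R_{ii}} .
\]
Then $R'$ has exactly the Bartlett law for $K+1$ antennas. The inverse moments of the Gamma law, with $K-i\ge K/2$ and $K-i-1\ge K/4$, give
\begin{equation}\label{eq:mom}
\E\Delta_i^2\le\frac1{2(K-i)}\le\frac1K,\qquad\E\frac{\Delta_i^2}{R_{ii}^2}\le\frac1{2(K-i)(K-i-1)}\le\frac4{K^2}.
\end{equation}
The true $(K+1)$-antenna pair consists of $R'$ and a $\CN(R'x,I_M)$ vector. We give two imitations. For each, we bound the divergence conditionally on $(R,\Delta,x)$ in all channel uses. These variables have the same joint law in the true and imitated systems, so by data processing the mean conditional divergence bounds $D(\mathsf P_w^+\|\mathsf P_w)$.

\textit{First imitation.} Output $(R',\tilde y)$. The conditional divergence in one channel use is $\|\Delta x\|^2$. The inputs are independent of $\Delta$. By \eqref{eq:mom} and the power constraints, the total is at most $LM\bar\rho/K$.

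\textit{Second imitation.} Output $(R',W\tilde y)$, where $W=R'R^{-1}$. Then $W\tilde y\sim\CN(R'x,WW^*)$ has the correct mean for every $x$. Since $W^{-1}=I_M-\Delta R'^{-1}$, the conditional divergence is
\begin{align}
\|W^{-1}\|_F^2-M+2\ln|\det W|
&=\|\Delta R'^{-1}\|_F^2+2\sum_i\Big[\ln\Big(1+\frac{\Delta_i}{R_{ii}}\Big)-\frac{\Delta_i}{R'_{ii}}\Big]\nonumber\\
&\le\|\Delta R'^{-1}\|_F^2+2\sum_i\frac{\Delta_i^2}{R_{ii}^2}.\label{eq:kl}
\end{align}
Let $R'_{>i}$ be the block of $R'$ with row and column indices greater than $i$, and let $r_i$ be the part of row $i$ to the right of the diagonal. The nonzero part of row $i$ of $R'^{-1}$ is
\[
\frac1{R'_{ii}}\big(1,\,-r_i(R'_{>i})^{-1}\big).
\]
Here $r_i$, $R'_{>i}$ and $(R_{ii},E_i)$ are independent. Put $\psi_i=1+\E\|(R'_{>i})^{-1}\|_F^2$, with $\psi_M=1$. Since $\E(R'_{ii})^{-2}=1/(K-i+1)$, we have $\psi_{i-1}=\psi_i(K-i+2)/(K-i+1)$. Thus $\psi_i=(K-i+1)/(K-M+1)\le2$, and
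\[
\E\|\Delta R'^{-1}\|_F^2=\sum_i\psi_i\,\E\frac{\Delta_i^2}{(R'_{ii})^2}\le2\sum_i\E\frac{\Delta_i^2}{R_{ii}^2}.
\]
By \eqref{eq:mom}, the mean of \eqref{eq:kl} is at most $16M/K^2$, so the total is at most $16LM/K^2$. Choosing the better of the two imitations proves the lemma.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \textit{Proc. AISTATS}, 2017.
\bibitem{zhu} L. Zhu, Z. Liu, and S. Han, ``Deep leakage from gradients,'' in \textit{Proc. NeurIPS}, 2019.
\bibitem{bonawitz} K. Bonawitz \textit{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \textit{Proc. ACM CCS}, 2017.
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \textit{IEEE Trans. Signal Process.}, vol. 68, 2020.
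\bibitem{blind} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' arXiv:2010.10030.
\bibitem{hotafl} O. Ayg\"un, M. Kazemi, D. G\"und\"uz, and T. M. Duman, ``Hierarchical over-the-air federated edge learning,'' arXiv:2112.11167.
\bibitem{whfl} O. Ayg\"un, M. Kazemi, D. G\"und\"uz, and T. M. Duman, ``Over-the-air federated edge learning with hierarchical clustering,'' arXiv:2207.09232.
\bibitem{zhao} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458.
\bibitem{sun} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954.
\bibitem{he} X. He and A. Yener, ``Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 1, 2013.
\bibitem{vatedka} S. Vatedka, N. Kashyap, and A. Thangaraj, ``Secure compute-and-forward in a bidirectional relay,'' \textit{IEEE Trans. Inf. Theory}, vol. 61, 2015.
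\bibitem{hayashi} M. Hayashi, ``Secure modulo sum via multiple access channel,'' arXiv:1812.10862.
\bibitem{liu} H. Liu, J. Yan, and Y.-J. A. Zhang, ``Differentially private over-the-air federated learning over MIMO fading channels,'' arXiv:2306.10982.
\bibitem{issa} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \textit{IEEE Trans. Inf. Theory}, vol. 66, no. 3, 2020.
\bibitem{han} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \textit{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{steinberg} Y. Steinberg, ``Resolvability theory for the multiple-access channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 44, no. 2, 1998.
\bibitem{ikos} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Cryptography from anonymity,'' in \textit{Proc. IEEE FOCS}, 2006.
\bibitem{hikr} S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, ``Additive randomized encodings and their applications,'' in \textit{Proc. CRYPTO}, 2023.
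\bibitem{tulino} A. M. Tulino and S. Verd\'u, \textit{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{ill} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \textit{Proc. ACM STOC}, 1989.
\end{thebibliography}
\end{document}
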